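# The Identification Power of Combined Experimental and Observational Data with Many Treatments and Partial External Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data on self-selected treatments can narrow the bounds that an experiment places on distributional treatment effect (DTE) parameters. Sakaguchi (2025) characterizes this gain for a binary treatment and two samples from the same population. We extend the characterization to any number of treatments and to populations that share only a subpopulation of given size. Outcome distributions by self-selection type are then generally unidentified, and integrating pointwise bounds is no longer sharp. For any two potential outcomes, we derive sharp bounds on supermodular parameters and on the distribution of the treatment effect. The former solve a one-dimensional convex problem, which has a closed form when the populations agree. The latter always have a closed form. For any number of continuous potential outcomes, we give necessary and sufficient conditions for an identification gain. For two, we compute the largest gain over all bounded parameters exactly.

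## 1 Introduction

A randomized trial is often accompanied by records of people who chose their own treatment. The trial reveals the distribution of each potential outcome. It leaves open the fraction of people who benefit, the correlation between outcomes, and other features of the joint distribution. Sakaguchi (2025, Theorem 3.3) determines what the records add. With a binary treatment and a common population, the two sources identify both outcome distributions within each self-selection type, and any copula is possible within a type. Classical bounds can therefore be applied type by type.

Both premises are restrictive. Patients usually have more than two options, and trial volunteers may differ from other patients in unobserved ways. If either premise fails, the type-specific distributions are generally unidentified and the argument cannot start. We ask three questions in this wider setting. (i) What is the identified set? (ii) Can its endpoints still be written down? (iii) When do the observational data help, and by how much?

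For (i), we show that the data restrict the joint distribution through a single inequality, once each outcome is given a binary mark (Theorem 3.1). For two outcomes, the identified set is a union of two-type sets indexed by a signed measure on the line. Sakaguchi's theorem is the case in which this measure must be zero.

Our main results answer (ii) by carrying out the optimization over that measure. For supermodular parameters, such as the correlation, the gain is the value of a one-dimensional regression problem, which has an explicit ironing formula under a common population (Theorem 4.1). For $\varphi$-indicator parameters, such as $\mathbb P(Y_1-Y_0\le\delta)$, the single threshold in Makarov's bound is replaced by an alternating chain of thresholds (Theorem 4.3). Both results allow outcomes with atoms.

For (iii), we give exact conditions for a gain (Theorems 4.2 and 4.4). For example, take a common population and continuous outcomes. Let $q_d$ be the quantile function of the identified selection probability $\mathbb P(S=d\mid Y_d)$, where $S$ is the chosen treatment. The largest improvement of a bound on $\mathbb E[\psi(Y_1,Y_0)]$ over all $0\le\psi\le1$ is exactly
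$$2\int_0^1\big(q_1(u)+q_0(u)-1\big)_+\,du .$$
With two treatments, any dependence between selection and an outcome makes this positive. With three or more, it can be zero despite substantial confounding.

### Related Literature

Two strands of work are relevant. The first combines experimental and observational data. Tian and Pearl (2000) obtain sharp bounds for binary treatments and outcomes, and Li and Pearl (2023) study when the observational data improve them. Knox et al. (2019) bound type-specific average effects with several treatments. Shu and Li (2026) prove sharpness of closed-form bounds on conjunctions of counterfactual events with discrete treatments and outcomes.

Apart from Sakaguchi (2025), the closest work is Tabri (2026). He combines known marginals with selectively incomplete records from the same population, which covers our design under exact external validity. He gives a transport representation of the identified set and sharp bounds on each value of the joint distribution function. He also shows that, when some records contain neither of two outcomes, these bounds need not be simultaneously attainable. A third treatment creates exactly this situation. We solve it for both of Sakaguchi's parameter classes, and we drop the common population.

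The second strand bounds functionals of a joint distribution with given marginals (Cambanis et al., 1976; Tchen, 1980; Makarov, 1982; Fan et al., 2017). We use its results within types. Our model of external validity is a two-sample version of the contamination model of Horowitz and Manski (1995). The proofs also borrow ironing (Myerson, 1981), the solution of convex problems by nested level sets (Hochbaum, 2001), and the analysis of local extremes of the taut string (Davies and Kovac, 2001).

### Structure of the Paper

Section 2 states the assumptions, and Section 3 describes the identified sets. Section 4 contains the bounds and the results on identification power. Section 5 works through an example, and Section 6 concludes. The Supplemental Appendix contains the proofs.

## 2 Setup

### 2.1 Data and Assumptions

The treatments are $\mathcal D=\{0,\dots,K-1\}$, with $K\ge2$. An individual has real potential outcomes $\mathbf Y=(Y_d)_{d\in\mathcal D}$, a self-selection type $S\in\mathcal D$, and a covariate vector $X$ with distribution $F_X$. We observe $(Y,D,G,X)$, where $D$ is the treatment received and $G\in\{\mathrm{exp},\mathrm{obs}\}$ is the data source. Let $P_g(\cdot\mid x)$ be the law of $(\mathbf Y,S)$ given $G=g$ and $X=x$.

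**Assumption 2.1 (Observed Outcomes).** $Y=Y_D$.

**Assumption 2.2 (Self-selection).** $D=S$ when $G=\mathrm{obs}$.

**Assumption 2.3 (Random Assignment).** $\mathbf Y$ and $D$ are independent given $X$ and $G=\mathrm{exp}$.

**Assumption 2.4 (Partial External Validity).** For given constants $\alpha_{\rm exp},\alpha_{\rm obs}\in(0,1]$, there is a probability kernel $P_c$ such that $P_g(\cdot\mid x)\ge\alpha_gP_c(\cdot\mid x)$ for both $g$ and almost every $x$.

**Assumption 2.5 (Overlap).** Almost surely, $\mathbb P(G=\mathrm{obs}\mid X)>0$ and $\mathbb P(D=d,G=\mathrm{exp}\mid X)>0$ for all $d$.

Assumption 2.4 says that a common subpopulation makes up a share $\alpha_g$ of population $g$. It includes the following cases.

- With $\alpha_{\rm exp}=\alpha_{\rm obs}=1$, it is Sakaguchi's assumption, which we call *exact external validity*.
- With $\alpha_g=1$ for one $g$, population $g$ is an arbitrarily selected part of the other.
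- With $\alpha_{\rm exp}=\alpha_{\rm obs}=1-\varepsilon$, the two laws are within total variation distance $\varepsilon$.

### 2.2 Parameters and Identified Sets

Fix $T\subseteq\mathcal D$ with $m=|T|\ge2$, and write $Y_T=(Y_d)_{d\in T}$. For a Borel function $\psi$, the parameter is
$$\theta_o=\int\mathbb E[\psi(Y_T)\mid G=\mathrm{exp},X=x]\,dF_X(x).$$
Under exact external validity it equals $\mathbb E[\psi(Y_T)]$. We assume throughout that $|\psi(y)|\le\sum_{d\in T}b_d(y_d)$ for finite Borel functions $b_d\ge0$ with $\int\mathbb E[b_d(Y_d)\mid G=\mathrm{exp},X=x]\,dF_X(x)<\infty$.

A *model* is a joint law of all the variables that satisfies Assumptions 2.1–2.5. The set $\Theta_I$ collects the parameter values of models that reproduce $F_X$ and the experimental law of $(Y,D,X)$. The set $\Theta_{IC}$ collects those of models that reproduce the law of $(Y,D,G,X)$.

## 3 Characterization of Identified Sets

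### 3.1 Any Number of Potential Outcomes

All objects below depend on $x$, which we usually suppress. The data identify the measures
$$\mu_d=\mathbb P(Y\in\cdot\mid D=d,G=\mathrm{exp},x),\qquad \omega_d=\mathbb P(Y\in\cdot\,,D=d\mid G=\mathrm{obs},x).$$
With $\wedge$ denoting the minimum of two measures, put
$$\nu_d=\mu_d\wedge\frac{\alpha_{\rm exp}}{\alpha_{\rm obs}}\,\omega_d,\qquad \rho_d=\mu_d-\nu_d,\qquad p_d=\nu_d(\mathbb R),\qquad e_d=\frac{d\nu_d}{d\mu_d}\in[0,1],$$
and
$$\eta=\sum_{d\in\mathcal D}p_d-\alpha_{\rm exp},\qquad r=1-\sum_{d\in T}p_d .$$
Clearly $\eta+r\ge0$, and the proof of Theorem 3.1 shows that $\eta\ge0$.

If $\alpha_{\rm obs}=1$, then $\nu_d=\alpha_{\rm exp}\omega_d$ and $\eta=0$. Under exact external validity, $e_d(y)=\mathbb P(S=d\mid Y_d=y,x)$, and $r$ is the share who choose a treatment outside $T$.

Attach a *mark* $B_d\in\{0,1\}$ to each outcome, and let $Z=\sum_{d\in T}B_d$. Let $\mathcal Q_\infty$ be the set of laws $Q$ of $(Y_d,B_d)_{d\in T}$ such that
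$$Q(Y_d\in\cdot\,,B_d=1)=\nu_d,\qquad Q(Y_d\in\cdot\,,B_d=0)=\rho_d\qquad(d\in T).$$
Define
$$\mathcal Q_\eta=\{Q\in\mathcal Q_\infty:\ \mathbb E_Q(Z-1)_+\le\eta\}.$$

**Theorem 3.1 (Characterization of $\Theta_{IC}$).** *The set $\Theta_{IC}$ consists of the numbers $\int\mathbb E_{Q_x}[\psi(Y_T)]\,dF_X(x)$, where $x\mapsto Q_x$ is a kernel with $Q_x\in\mathcal Q_\eta$ for almost every $x$. It is an interval whose endpoints are the $F_X$-averages of*
$$\theta^L_{IC}(x)=\inf_{Q\in\mathcal Q_\eta}\mathbb E_Q\psi,\qquad \theta^U_{IC}(x)=\sup_{Q\in\mathcal Q_\eta}\mathbb E_Q\psi .$$
*The same holds for $\Theta_I$ and $\theta_I^L(x),\theta_I^U(x)$, with $\mathcal Q_\infty$ in place of $\mathcal Q_\eta$.*

A mark $B_d=1$ makes an individual eligible to account for an observational record with treatment $d$. Each individual can account for only one record, and $\eta$ is the mass of marks that may go unused.

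From now on we fix $x$ and study the gains
$$\Delta^U=\theta_I^U-\theta_{IC}^U,\qquad \Delta^L=\theta_{IC}^L-\theta_I^L .$$
Unconditional gains are their averages. They vanish if and only if the conditional gains vanish for almost every $x$.

### 3.2 Two Potential Outcomes

Let $T=\{1,0\}$, with $K$ arbitrary. Write $\Pi(a,b)$ for the measures on $\mathbb R^2$ with marginals $a$ and $b$. Define two sets of signed measures on $\mathbb R$:
$$\mathcal R_\infty=\{\gamma:-\nu_1\le\gamma\le\rho_1,\ \gamma(\mathbb R)=r\},\qquad \mathcal R_\eta=\{\gamma\in\mathcal R_\infty:\gamma^-(\mathbb R)\le\eta\}.$$

**Proposition 3.2 (Reduction to Two Types).** *For $\kappa\in\{\eta,\infty\}$, the laws of $(Y_1,Y_0)$ under $\mathcal Q_\kappa$ form the set*
$$\bigcup_{\gamma\in\mathcal R_\kappa}\Big[\Pi(\nu_1+\gamma,\ \rho_0)+\Pi(\rho_1-\gamma,\ \nu_0)\Big].$$

With $K=2$ and exact external validity, $\eta=r=0$ and $\mathcal R_\eta=\{0\}$. This recovers Theorem 3.3 of Sakaguchi (2025).

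## 4 Sharp Bounds

Let $F_d$ be the distribution function of $\mu_d$, and let $A_s=(-\infty,s)$. Let $\mathcal H$ be the family of open and closed left half-lines, together with $\emptyset$ and $\mathbb R$.

### 4.1 Supermodular Functions

A function $\psi$ is supermodular if $\psi(y\vee y')+\psi(y\wedge y')\ge\psi(y)+\psi(y')$. It is strictly supermodular if the inequality is strict for incomparable $y,y'$.

Take $T=\{1,0\}$ and $\psi$ supermodular and right-continuous. Let $\psi_c$ be the measure that assigns to each rectangle $(s,s']\times(t,t']$ the second difference of $\psi$ over it. The experimental bounds are the classical ones:
$$\theta_I^U=\int_0^1\psi\big(F_1^{-1}(u),F_0^{-1}(u)\big)du,\qquad \theta_I^L=\int_0^1\psi\big(F_1^{-1}(u),F_0^{-1}(1-u)\big)du .$$

Put $J_t^U=(-\infty,t)$ and $J_t^L=[t,\infty)$. For $j\in\{U,L\}$, define
$$\begin{aligned}\underline h^j(s,t)&=\min\{\mu_1(A_s),\mu_0(J_t^j)\}-\nu_1(A_s)-\nu_0(J_t^j),\\ \overline h^j(s,t)&=\max\{\mu_1(A_s),\mu_0(J_t^j)\}-\nu_1(A_s)-\nu_0(J_t^j).\end{aligned}$$
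A *path* is a function $\Gamma:[-\infty,\infty]\to\mathbb R$ with $\Gamma(-\infty)=0$ and $\Gamma(\infty)=r$. Its *descent* is the supremum of $\sum_{i=1}^n[\Gamma(s_{2i-1})-\Gamma(s_{2i})]$ over all $n$ and $s_1\le\dots\le s_{2n}$.

**Theorem 4.1 (Sharp Bounds for Supermodular Functions).** *Let $\psi$ be supermodular and right-continuous on $\mathbb R^2$, and let $j\in\{U,L\}$.*

*(i) The bound $\theta_{IC}^j$ is attained, and*
$$\Delta^j=\min_\Gamma\int\operatorname{dist}\Big(\Gamma(s),\big[\underline h^j(s,t),\overline h^j(s,t)\big]\Big)\,d\psi_c(s,t),\tag{1}$$
*where $\Gamma$ ranges over paths with descent at most $\eta$.*

*(ii) If $\eta=0$, in particular under exact external validity with any $K$, then*
$$\Delta^j=\int\Big[(\underline h^j-r)_++(-\overline h^j)_+\Big]d\psi_c+\int_0^r\inf_{A\in\mathcal H}c^j_\lambda(A)\,d\lambda,\tag{2}$$
*where*
$$c^j_\lambda(A)=\psi_c\{(s,t):s\in A,\ \underline h^j>\lambda\}+\psi_c\{(s,t):s\notin A,\ \overline h^j<\lambda\}.$$

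The constraints $-\nu_1\le\gamma\le\rho_1$ of Proposition 3.2 do not appear in (1). Showing that they can be dropped is the step that makes (2) possible.

If $\psi_c$ is a point mass, the second term of (2) is zero. The first term is therefore what one obtains by integrating the sharp pointwise bounds on the joint distribution function. The second term, which comes from ironing $\Gamma$ into a monotone function, is the gain that those bounds miss. It is absent in Sakaguchi's setting, where $r=0$.

Formula (2) also covers $\eta+r=0$, as when $K=2$ and the trial enrolls a selected part of the observational population. Indeed, $Q(Z=0)=r+Q(Z=2)$, so reversing both marks replaces $(\nu_d,\rho_d,r,\eta)$ by $(\rho_d,\nu_d,-r,\eta+r)$.

The next result allows any number of outcomes.

**Theorem 4.2 (Identification Power for Supermodular Functions).** *Let $\mu_d$ be atomless for $d\in T$. Let $\psi$ be strictly supermodular and continuous; right-continuity suffices if $m=2$. Then $\Delta^U=0$ if and only if*
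$$\int_0^1\Big(\sum_{d\in T}e_d\big(F_d^{-1}(u)\big)-1\Big)_+du\le\eta .\tag{3}$$
*If $T=\{1,0\}$, then $\Delta^L=0$ if and only if (3) holds with $F_0^{-1}(1-u)$ in place of $F_0^{-1}(u)$.*

Under exact external validity, the upper bound thus improves exactly when the selection probabilities at a common outcome rank sum to more than one on a set of ranks of positive measure.

**Remark 4.1 (Ties).** Theorem 4.2 also corrects a boundary case of Sakaguchi (2025, Theorem 4.2). According to that result, the absence of a gain requires the event $F_{Y_1|S}(y_1|S)<F_{Y_0|S}(y_0|S)$ to have probability 0 or 1 for $\psi_c$-almost all $(y_1,y_0)$. Let $Y_1=Y_0$ be uniform on $[0,1]$, $S=\mathbf 1\{1/4<Y_1<3/4\}$, and $\psi=y_1y_0$. Both integrals in Theorem 4.2 vanish, so there is no gain. Yet the event has probability $1/2$ whenever $0<y_1<y_0<1/4$.

### 4.2 $\varphi$-Indicator Functions

Let $T=\{1,0\}$ and $\psi=\mathbf 1_{\mathcal E}$, where $\mathcal E\subseteq\mathbb R^2$ is Borel and its sections $\mathcal E_{y_1}=\{y_0:(y_1,y_0)\in\mathcal E\}$ shrink as $y_1$ increases. This includes $\{\varphi\le\delta\}$ and $\{\varphi<\delta\}$ for every Borel $\varphi$ that is nondecreasing in $y_1$.

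For $A\in\mathcal H$, let $J(A)=\bigcup_{y_1\notin A}\mathcal E_{y_1}$. By monotonicity this is a countable union, hence Borel. Put
$$k_1(A)=\nu_1(A)+\rho_0(J(A)),\qquad k_0(A)=\rho_1(A)+\nu_0(J(A)).$$
The experimental bound is Makarov's, $\theta_I^U=\inf_{A\in\mathcal H}[k_1(A)+k_0(A)]$. Taking infima over $n\ge1$ and chains $C_1\subseteq\dots\subseteq C_{2n}$ in $\mathcal H$, define
$$\begin{aligned}M_1&=\inf\frac1n\Big\{\eta+\sum_{i=1}^n\big[k_1(C_{2i-1})+k_0(C_{2i})\big]\Big\},\\ M_0&=\inf\frac1n\Big\{\eta+r+\sum_{i=1}^n\big[k_0(C_{2i-1})+k_1(C_{2i})\big]\Big\}.\end{aligned}$$

**Theorem 4.3 (Sharp Bounds for $\varphi$-Indicator Functions).** *We have*
$$\theta_{IC}^U=\min\{\theta_I^U,\ M_1,\ M_0\}.\tag{4}$$
*Hence $\Delta^U>0$ if and only if $\min\{M_1,M_0\}<\theta_I^U$. If $\eta=0$, then*
$$\theta_{IC}^U=\inf_{A,A'\in\mathcal H}\Big[k_1(A)+k_0(A')+r\,\mathbf 1\{A\not\subseteq A'\}\Big].\tag{5}$$

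The lower bound is one minus the upper bound for the complement of $\mathcal E$, to which the theorem applies after replacing $Y_1$ by $-Y_1$. When $r=0$, (5) separates into two type-specific Makarov bounds, as in Sakaguchi (2025, Proposition 4.3). Further treatments add a charge of $r$ for choosing the two thresholds in the wrong order.

### 4.3 Arbitrary Bounded Functions

For general $T$, let $\Delta^*$ be the supremum of $\Delta^U$ over all Borel $\psi$ with values in $[0,1]$. Replacing $\psi$ by $1-\psi$ shows that $\Delta^L$ has the same supremum. Let $q_d$ be the quantile function of $e_d(Y_d)$ for $Y_d\sim\mu_d$, and put
$$V=\int_0^1\Big(\sum_{d\in T}q_d(u)-1\Big)_+du .$$

**Theorem 4.4 (Maximal Identification Power).** *Let $\mu_d$ be atomless for $d\in T$. Then*
$$\frac m{m-1}(V-\eta)_+\le\Delta^*\le2(V-\eta)_+ .$$
*In particular, the observational data improve a bound on some bounded parameter if and only if $V>\eta$. For $m=2$, we have $\Delta^*=2(V-\eta)_+$, and an indicator function attains this gain.*

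Under exact external validity, no bound improves if and only if
$$\sum_{d\in T}\operatorname*{ess\,sup}_y\ \mathbb P(S=d\mid Y_d=y,x)\le1 .$$
For $K=2$, this forces both selection probabilities to be constant, since their means sum to one. When treatments outside $T$ are chosen, it leaves room for confounding.

## 5 Numerical Illustration

Let $K=3$, with no covariates, and let $M=(1/3,2/3)$. Generate both samples from a population in which $S$ is uniform on $\{0,1,2\}$. Let $Y_d$ be uniform on $M$ if $S=d$, and uniform on $[0,1]\setminus M$ otherwise. Then each $\mu_d$ is uniform on $[0,1]$ and $e_d=\mathbf 1_M$. Take $T=\{1,0\}$, so $r=1/3$. The analyst assumes $\alpha_{\rm exp}=\alpha_{\rm obs}=1-\varepsilon$, so $\eta=\varepsilon$.

The function $H(s)=\mu_1(A_s)-2\nu_1(A_s)$ rises from $0$ to $1/3$, falls to $0$, and rises to $1/3$ over the three thirds of $[0,1]$. It satisfies $\underline h^U(s,t)\le H(s)\le\overline h^U(s,t)$.

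*Correlation.* Let $\varepsilon=0$. Since $0\le H\le r$, the first term of (2) vanishes, so the pointwise bounds do not improve. For $\psi=y_1y_0$, the measure $\psi_c$ is Lebesgue measure. At level $\lambda$, the best half-line ends at one of the two upcrossings of $\lambda$ by $H$. Its cost is the area of one of two hexagons, centered at $(2/3,2/3)$ and $(1/3,1/3)$. These areas are $3\lambda^2$ and $3(1/3-\lambda)^2$, so
$$\Delta^U=\int_0^{1/3}3\min\{\lambda,\tfrac13-\lambda\}^2d\lambda=\frac1{108}.$$
The lower bound follows by symmetry.

*Fraction who benefit.* For $\mathcal E=\{y_1\le y_0\}$, we have $k_1(A_s)=2/3-H(s)$ and $k_0(A_s)=1/3+H(s)$. The total fall of $H$ is $1/3$ and its total rise is $2/3$. Formula (4) gives $\theta_{IC}^U=\min\{1,2/3+\varepsilon\}$. By symmetry, the same upper bound holds for $\mathbb P(Y_1>Y_0)$.

| Parameter | Experimental bounds | Combined bounds, $\varepsilon=0$ |
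|---|---|---|
| $\mathbb P(Y_1\le s,Y_0\le t)$ | Fréchet–Hoeffding | unchanged for every $(s,t)$ |
| $\operatorname{Cor}(Y_1,Y_0)$ | $[-1,1]$ | $[-8/9,8/9]$ |
| $\mathbb P(Y_1>Y_0)$ | $[0,1]$ | $[1/3,2/3]$ |

Here $V=1/3$. Both gains persist for every $\varepsilon<1/3$, and no bounded parameter of $(Y_1,Y_0)$ gains once $\varepsilon\ge1/3$.

## 6 Conclusion

Sharp DTE bounds from combined data require neither a binary treatment nor a common population. For a pair of outcomes, once the measures $\nu_d$ are formed, the other treatments and the difference between populations enter only through $r$ and $\eta$.

Our formulas for the bounds concern two potential outcomes. For more than two, we obtain the identified set, exact conditions for a gain, and the largest gain within a factor of two. We have not treated sampling uncertainty or structural restrictions such as Roy selection.

## References

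Bertsekas, D. P., and S. E. Shreve (1978): *Stochastic Optimal Control: The Discrete Time Case*, Academic Press.

Cambanis, S., G. Simons, and W. Stout (1976): "Inequalities for $Ek(X,Y)$ when the marginals are fixed," *Z. Wahrsch. Verw. Gebiete*, 36, 285–294.

Davies, P. L., and A. Kovac (2001): "Local extremes, runs, strings and multiresolution," *Annals of Statistics*, 29, 1–65.

Fan, Y., E. Guerre, and D. Zhu (2017): "Partial identification of functionals of the joint distribution of 'potential outcomes'," *Journal of Econometrics*, 197, 42–59.

Hochbaum, D. S. (2001): "An efficient algorithm for image segmentation, Markov random fields and related problems," *Journal of the ACM*, 48, 686–701.

Horowitz, J. L., and C. F. Manski (1995): "Identification and robustness with contaminated and corrupted data," *Econometrica*, 63, 281–302.

Kellerer, H. G. (1984): "Duality theorems for marginal problems," *Z. Wahrsch. Verw. Gebiete*, 67, 399–432.

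Knox, D., T. Yamamoto, M. A. Baum, and A. J. Berinsky (2019): "Design, identification, and sensitivity analysis for patient preference trials," *Journal of the American Statistical Association*, 114, 1532–1546.

Li, A., and J. Pearl (2023): "Probabilities of causation: Role of observational data," *AISTATS*, PMLR 206, 10012–10027.

Madow, W. G. (1949): "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, 20, 333–354.

Makarov, G. D. (1982): "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory of Probability and Its Applications*, 26, 803–806.

Myerson, R. B. (1981): "Optimal auction design," *Mathematics of Operations Research*, 6, 58–73.

Sakaguchi, S. (2025): "The identification power of combining experimental and observational data for distributional treatment effect parameters," arXiv:2508.12206, version of September 2026.

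Shu, X., and A. Li (2026): "Unified sharp bounds on probabilities of causation," arXiv:2610.27398.

Tabri, R. V. (2026): "Sharp Fréchet–Hoeffding bounds under selectively incomplete observation," arXiv:2611.03075.

Tchen, A. H. (1980): "Inequalities for distributions with given marginals," *Annals of Probability*, 8, 814–827.

Tian, J., and J. Pearl (2000): "Probabilities of causation: Bounds and identification," *Annals of Mathematics and Artificial Intelligence*, 28, 287–313.

# Supplemental Appendix

## A Proofs and Preliminary Lemmas

**Proof of Theorem 3.1.** The constructions below use only densities of one kernel with respect to another and independent randomization, so they are measurable in $x$.

*Necessity.* Take a model that reproduces the data, and let $(\mathbf Y,S)\sim P_{\rm exp}$. Then $Y_d\sim\mu_d$. Since $\alpha_{\rm exp}P_c\le P_{\rm exp}$, we can adjoin an event $C$ with $\mathbb P((\mathbf Y,S)\in\cdot\,,C)=\alpha_{\rm exp}P_c$. Put $C_d=C\cap\{S=d\}$ and $\nu_d'=\mathbb P(Y_d\in\cdot\,,C_d)$.

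We have $\nu_d'\le\mu_d$, and $\alpha_{\rm obs}P_c\le P_{\rm obs}$ gives $\nu'_d\le(\alpha_{\rm exp}/\alpha_{\rm obs})\omega_d$. Thus $\nu_d'\le\nu_d$. The masses of the $\nu_d'$ sum to $\alpha_{\rm exp}$, so
$$\eta=\sum_{d\in\mathcal D}(\nu_d-\nu_d')(\mathbb R)\ge0 .$$
Set $B_d=1$ on $C_d$. Off $C_d$, set $B_d=1$ with probability $\frac{d(\nu_d-\nu_d')}{d(\mu_d-\nu_d')}(Y_d)$. The resulting law lies in $\mathcal Q_\infty$. Because the $C_d$ are disjoint, $(Z-1)_+\le\sum_{d\in T}(B_d-\mathbf 1_{C_d})$. The right side has mean at most $\eta$.

*Sufficiency.* Let $Q\in\mathcal Q_\eta$. Then
$$Q(Z\ge1)=\sum_{d\in T}p_d-\mathbb E_Q(Z-1)_+\ge\alpha_{\rm exp}-\sum_{d\notin T}p_d .$$
For each $d\notin T$ in turn, adjoin a mark with $\mathbb P(B_d=1)=p_d$, placing as much of it as possible on individuals who have no mark yet. Draw $Y_d$ from normalized $\nu_d$ if $B_d=1$, and from normalized $\rho_d$ otherwise.

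The event that some mark is present now has probability at least $\alpha_{\rm exp}$. Thin it at random to an event $C$ of probability exactly $\alpha_{\rm exp}$. Let $S$ be the smallest marked index, or $0$ if there is none. Let $P_{\rm exp}$ be the law of $(\mathbf Y,S)$, and let $P_c$ be its law given $C$.

Then $P_{\rm exp}\ge\alpha_{\rm exp}P_c$ and $\alpha_{\rm exp}P_c(Y_d\in\cdot\,,S=d)\le\nu_d$. Hence the measures
$$\xi_d=\omega_d-\alpha_{\rm obs}P_c(Y_d\in\cdot\,,S=d)$$
are nonnegative, with total mass $1-\alpha_{\rm obs}$. Define $P_{\rm obs}$ as $\alpha_{\rm obs}P_c$ plus the images of the $\xi_d$ under $y\mapsto((y,\dots,y),d)$. This law reproduces every $\omega_d$.

Give $(G,X)$ its observed law and draw $(\mathbf Y,S)$ from $P_G(\cdot\mid X)$. In the experiment, draw $D$ independently with its observed probabilities given $X$. Otherwise set $D=S$. With $Y=Y_D$, this is a model that reproduces the data and has the required parameter value.

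For $\Theta_I$, any coupling of the $\mu_d$ is realized by a model with $P_{\rm exp}=P_{\rm obs}$. Any coupling can also be marked, by drawing $B_d$ with probability $e_d(Y_d)$.

*Endpoints.* Both sets are intervals by convexity. We use the following selection theorem (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). If a Borel function on a Borel subset of a product of Polish spaces has finite suprema over sections, these suprema are universally measurable and are attained within any $\epsilon>0$ by a universally measurable selection. Apply it to $\mathbb E_Q\psi$ on the Borel set of feasible pairs $(x,Q)$. The selection agrees almost everywhere with a Borel one, so optimization and integration can be interchanged. ∎

**Proof of Proposition 3.2.** Here $(Z-1)_+=\mathbf 1\{Z=2\}$. Given $Q\in\mathcal Q_\kappa$, put
$$\gamma=Q(Y_1\in\cdot\,,B_0=0)-\nu_1=Q(Y_1\in\cdot\,,Z=0)-Q(Y_1\in\cdot\,,Z=2).$$
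The first expression shows that $\gamma\in\mathcal R_\infty$, and the second that $\gamma^-(\mathbb R)\le Q(Z=2)$. Splitting $Q$ according to $B_0$ gives the decomposition.

Conversely, given a decomposition, let $B_0=0$ on its first component and $B_0=1$ on its second. With $f=d\gamma/d\mu_1$, we have $\mathbb P(B_0=1\mid Y_1)=1-e_1(Y_1)-f(Y_1)$. Given $Y_1$, draw $B_1$ with success probability $e_1(Y_1)$ and with the least possible overlap with $\{B_0=1\}$. The overlap is $(-f(Y_1))_+$, so $Q(Z=2)=\gamma^-(\mathbb R)$. ∎

Identify $\gamma$ with its density in $L^\infty(\mu_1)$, under the weak-star topology. Each map $\gamma\mapsto\gamma(A)$ is continuous, and $\gamma^-(\mathbb R)\le\eta$ means that $\gamma(A)\ge-\eta$ for all Borel $A$. Hence $\mathcal R_\eta$ is compact and metrizable.

Let $\mathcal H_0\subseteq\mathcal H$ contain $\emptyset$ and $\mathbb R$, and let $\ell,u:\mathcal H_0\to\mathbb R$. Say that $\gamma$ *fits* if there is a constant $c$ with $\ell\le c+\gamma\le u$ on $\mathcal H_0$. The next lemma underlies both Theorem 4.1 and Theorem 4.3.

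**Lemma A.1.** *Suppose that some element of $\mathcal R_\infty$ fits. Then some element of $\mathcal R_\eta$ fits if and only if, for every chain $C_1\subseteq\dots\subseteq C_{2n}$ in $\mathcal H_0$,*
$$\sum_{i=1}^n[\ell(C_{2i-1})-u(C_{2i})]\le\eta,\qquad \sum_{i=1}^n[\ell(C_{2i})-u(C_{2i-1})]\le\eta+r.\tag{A.1}$$

*Proof.* If $\gamma\in\mathcal R_\eta$ fits, the two sums are at most $\gamma^-(\mathbb R)$ and $\gamma^+(\mathbb R)=r+\gamma^-(\mathbb R)$, respectively. This proves necessity.

For sufficiency, each member of $\mathcal H_0$ imposes a closed constraint on $(c,\gamma)$ in the compact set $[\ell(\emptyset),u(\emptyset)]\times\mathcal R_\eta$. We may therefore assume that $\mathcal H_0$ is finite, say $\emptyset=W_0\subsetneq\dots\subsetneq W_N=\mathbb R$. Let $I_i=W_i\setminus W_{i-1}$.

Consider vectors $(z_0,\dots,z_N)$, with increments $\delta_i=z_i-z_{i-1}$, such that
$$\ell(W_i)\le z_i\le u(W_i),\qquad z_N-z_0=r,\qquad -\nu_1(I_i)\le\delta_i\le\rho_1(I_i).$$
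They form a compact set, which is nonempty by hypothesis. Choose one that minimizes $v=\sum_i(-\delta_i)_+$. Spread $\delta_i$ over $I_i$ in proportion to $\rho_1$ if it is positive, and to $\nu_1$ if it is negative. This gives $\gamma\in\mathcal R_\infty$ that fits and has $\gamma^-(\mathbb R)=v$. It remains to show that $v\le\eta$.

If no two increments have opposite signs, then $v=(-r)_+\le\eta$. Otherwise, place $0,\dots,N$ on a circle and assign increment zero to the step from $N$ to $0$. A *run* is a maximal arc of indices joined by zero increments. Call it a *peak* if it is entered by a positive increment and left by a negative one, and a *trough* in the opposite case. Peaks and troughs alternate around the circle.

Every peak contains an index with $z_i=\ell(W_i)$. If not, lower $z$ slightly on the whole peak. This preserves $z_N-z_0$, because $0$ and $N$ share a run. It moves two increments toward zero and changes no others, so it preserves feasibility and reduces $v$, a contradiction. Similarly, every trough contains an index with $z_i=u(W_i)$.

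Pick one such index in each peak and trough, and list them as $i_1<\dots<i_{2n}$. If $i_1$ lies in a peak, then
$$v=\sum_{a=1}^n\big(z_{i_{2a-1}}-z_{i_{2a}}\big)\le\eta$$
by the first inequality in (A.1). If $i_1$ lies in a trough, the positive increments sum to
$$v+r=\sum_{a=1}^n\big(z_{i_{2a}}-z_{i_{2a-1}}\big)\le\eta+r$$
by the second. ∎

**Proof of Theorem 4.1.** We omit the superscript $j$ and write $\Lambda(\Gamma)$ for the integral in (1).

*Step 1: the gain for fixed $\gamma$.* The quantity $\psi(y_1,y_0)-\psi(y_1,0)-\psi(0,y_0)+\psi(0,0)$ equals
$$\int\big(\mathbf 1\{0<s\}-\mathbf 1\{y_1<s\}\big)\big(\mathbf 1\{0<t\}-\mathbf 1\{y_0<t\}\big)\,d\psi_c(s,t).$$
For fixed $(y_1,y_0)$ the integrand has one sign, so the bound on $|\psi|$ justifies Fubini's theorem. Compare a coupling $\pi$ with the comonotone coupling if $j=U$, and with the countermonotone coupling if $j=L$. As in Cambanis et al. (1976), these couplings are extremal, and
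$$\Big|\theta_I-\int\psi\,d\pi\Big|=\int\Big[\min\{\mu_1(A_s),\mu_0(J_t)\}-\pi(A_s\times J_t)\Big]d\psi_c .\tag{A.2}$$

Let $\pi$ be decomposed as in Proposition 3.2, and put $\Gamma_\gamma(s)=\gamma(A_s)$. The Fréchet inequality for each component gives
$$\begin{aligned}\pi(A_s\times J_t)&\le\min\{\nu_1(A_s)+\Gamma_\gamma(s),\rho_0(J_t)\}+\min\{\rho_1(A_s)-\Gamma_\gamma(s),\nu_0(J_t)\}\\&=\min\{\mu_1(A_s),\mu_0(J_t)\}-\max\{0,\ \underline h-\Gamma_\gamma(s),\ \Gamma_\gamma(s)-\overline h\}.\end{aligned}\tag{A.3}$$
The equality follows by writing the first line as a minimum of four sums. The last maximum is $\operatorname{dist}(\Gamma_\gamma(s),[\underline h,\overline h])$.

Coupling each component comonotonically ($j=U$) or countermonotonically ($j=L$) gives equality in (A.3) for all $(s,t)$. Hence
$$\Delta=\min_{\gamma\in\mathcal R_\eta}\Lambda(\Gamma_\gamma).$$
The minimum exists because $\mathcal R_\eta$ is compact and the objective is lower semicontinuous by Fatou's lemma. Thus $\theta_{IC}$ is attained.

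*Step 2: from measures to paths.* Each $\Gamma_\gamma$ with $\gamma\in\mathcal R_\eta$ is a path with descent at most $\eta$. For the converse, decompose the extremal experimental coupling by Proposition 3.2, with some $\gamma_0\in\mathcal R_\infty$, and put $H=\Gamma_{\gamma_0}$. For that coupling the left side of (A.3) equals $\min\{\mu_1(A_s),\mu_0(J_t)\}$. Therefore
$$\underline h(s,t)\le H(s)\le\overline h(s,t)\quad\text{for all }s,t.\tag{A.4}$$

Let $\Gamma$ be any path with descent at most $\eta$. Its increments over nonoverlapping intervals sum to at most $\eta+r$. On $\mathcal H_0=\{A_s:s\in[-\infty,\infty]\}$, put $\ell=\min\{\Gamma,H\}$ and $u=\max\{\Gamma,H\}$. Then $\gamma_0$ fits, and (A.1) holds because $\ell\le\Gamma\le u$.

Lemma A.1 gives $\gamma\in\mathcal R_\eta$ that fits, with $c=0$ since $\ell(\emptyset)=u(\emptyset)=0$. So $\Gamma_\gamma$ lies between $\Gamma$ and $H$. By (A.4), its distance to $[\underline h,\overline h]$ is nowhere larger than that of $\Gamma$. This proves (i).

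*Step 3: formula (2) for finite $\psi_c$.* When $\eta=0$, the admissible paths are the nondecreasing ones. For $z\in[0,r]$,
$$\operatorname{dist}(z,[\underline h,\overline h])=(\underline h-r)_++(-\overline h)_++\int_0^r\big[\mathbf 1\{z\le\lambda<\underline h\}+\mathbf 1\{\overline h<\lambda<z\}\big]d\lambda .$$
Writing $I$ for the first term of (2), we obtain
$$\Lambda(\Gamma)=I+\int_0^rc_\lambda(\{\Gamma\le\lambda\})\,d\lambda .\tag{A.5}$$
It suffices to find one path whose level sets minimize $c_\lambda$ for almost every $\lambda$.

Up to a constant, $c_\lambda$ is the finite signed measure
$$\sigma_\lambda(A)=\psi_c\{s\in A,\ \underline h>\lambda\}-\psi_c\{s\in A,\ \overline h<\lambda\},$$
which is nonincreasing in $\lambda$. Every sequence in $\mathcal H$ has a monotone subsequence, so $\sigma_\lambda$ has a minimizer in $\mathcal H$. The union of all minimizers is an increasing countable union of minimizers. There is thus a largest one, $C_\lambda$.

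Suppose that $\lambda<\lambda'$ and $C_{\lambda'}\subsetneq C_\lambda$. Then
$$\sigma_{\lambda'}(C_\lambda\setminus C_{\lambda'})\le\sigma_\lambda(C_\lambda\setminus C_{\lambda'})\le0,$$
which contradicts the maximality of $C_{\lambda'}$. So $C_\lambda$ increases with $\lambda$.

For real $s$, let $\Gamma(s)$ be the length of $\{\lambda\in(0,r):s\notin C_\lambda\}$. This defines a nondecreasing path with $\{\Gamma<\lambda\}\subseteq C_\lambda\subseteq\{\Gamma\le\lambda\}$. For all but countably many $\lambda$, we have $\psi_c\{\Gamma(s)=\lambda\}=0$, and then $c_\lambda(\{\Gamma\le\lambda\})=c_\lambda(C_\lambda)$.

*Step 4: general $\psi_c$.* Define $\Lambda_n$ and $c_{\lambda,n}$ using the restriction of $\psi_c$ to $[-n,n]^2$. Steps 2 and 3 apply to these restrictions. The lower semicontinuous functions $\gamma\mapsto\Lambda_n(\Gamma_\gamma)$ increase to $\Lambda(\Gamma_\gamma)$ on a compact set, so their minima converge to $\Delta$. Monotone convergence gives
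$$\Delta=I+\int_0^r\lim_n\inf_Ac_{\lambda,n}(A)\,d\lambda .$$
If $\Gamma^*$ attains (1), then
$$\lim_n\inf_Ac_{\lambda,n}(A)\le\inf_Ac_\lambda(A)\le c_\lambda(\{\Gamma^*\le\lambda\}).$$
By (A.5), the outer terms have the same finite integral. All three therefore agree almost everywhere, which proves (2). ∎

**Lemma A.2.** *Every coupling $\pi$ of $(\mu_d)_{d\in T}$ is the outcome law of some $Q\in\mathcal Q_\infty$ with*
$$\mathbb E_Q(Z-1)_+=\mathbb E_\pi\Big(\sum_{d\in T}e_d(Y_d)-1\Big)_+ .$$

*Proof.* We use systematic sampling (Madow, 1949). Given $Y_T$, lay arcs of lengths $e_d(Y_d)$ end to end around a circle of circumference one. Let $B_d$ indicate that arc $d$ covers a uniformly drawn point. If the lengths sum to at most one, then $Z\le1$. Otherwise $Z\ge1$. The identity follows in both cases. ∎

**Proof of Theorem 4.2.** Both $\theta_I^U$ and $\theta_{IC}^U$ are attained. For $m=2$, this follows from Theorem 4.1 and its proof. For continuous $\psi$, it holds because $\mathcal Q_\infty$ and $\mathcal Q_\eta$ are weakly compact and $\psi$ is uniformly integrable over them.

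Let $\pi$ attain $\theta_I^U$, and let $W,W'$ be independent draws from $\pi$. The equal mixture of the laws of $W\vee W'$ and $W\wedge W'$ has the same marginals as $\pi$. Optimality and strict supermodularity force $W$ and $W'$ to be comparable almost surely. Comparability is a closed relation, so the support of $\pi$ is totally ordered. Thus $\pi$ is the comonotone coupling $Y_d=F_d^{-1}(U)$, with $U$ uniform. It follows that $\Delta^U=0$ if and only if this coupling is the outcome law of some $Q\in\mathcal Q_\eta$.

Under this coupling, each $Y_d$ determines $U$ because $\mu_d$ is atomless. Any marking therefore has $\mathbb E[B_d\mid U]=e_d(F_d^{-1}(U))$. By Jensen's inequality, $\mathbb E(Z-1)_+$ is at least the left side of (3). Lemma A.2 attains that value.

For the lower bound, use attainment from Theorem 4.1 and apply the same argument to $(Y_1,-Y_0)$ and $-\psi(y_1,-y_0)$. ∎

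**Proof of Theorem 4.3.** For finite measures $a,b$ of equal mass and a Borel set $\mathcal E$, Kellerer (1984, Proposition 3.3) gives
$$\sup_{\pi\in\Pi(a,b)}\pi(\mathcal E)=\inf\{a(W)+b(W'):\ W,W'\text{ Borel},\ \mathcal E\subseteq(W\times\mathbb R)\cup(\mathbb R\times W')\}.$$
Each pair $(A,J(A))$ is such a cover. Conversely, given a cover $(W,W')$, let $A=\{y:(-\infty,y]\subseteq W\}\in\mathcal H$. If $y_1\notin A$, some $y\le y_1$ lies outside $W$, and then $\mathcal E_{y_1}\subseteq\mathcal E_y\subseteq W'$. Thus $A\subseteq W$ and $J(A)\subseteq W'$. The supremum therefore equals $\inf_{A\in\mathcal H}[a(A)+b(J(A))]$.

By Proposition 3.2, $\theta_{IC}^U$ and $\theta_I^U$ are the suprema over $\mathcal R_\eta$ and $\mathcal R_\infty$, respectively, of
$$\Psi(\gamma)=\inf_{\mathcal H}(k_1+\gamma)+\inf_{\mathcal H}(k_0-\gamma).$$
For real $v$, put $\ell=v-k_1$ and $u=k_0$ on $\mathcal H$. Then $\Psi(\gamma)\ge v$ if and only if $\gamma$ fits; for the forward direction take $c=\inf(k_0-\gamma)$. Condition (A.1) says exactly that $v\le\min\{M_1,M_0\}$.

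If $v<\theta_{IC}^U$, some element of $\mathcal R_\eta$ fits, so $v\le\min\{\theta_I^U,M_1,M_0\}$. If $v<\min\{\theta_I^U,M_1,M_0\}$, some element of $\mathcal R_\infty$ fits and (A.1) holds. Lemma A.1 then gives $\theta_{IC}^U\ge v$. This proves (4).

Now let $\eta=0$. Each bracket in (5) is a term of $M_1$ or $M_0$ with $n=1$. Conversely, $\theta_I^U$ is the infimum of the brackets with $A=A'$, and each term of $M_1$ is an average of $n$ brackets. The sum in a term of $M_0$ can be regrouped as
$$\big[k_1(C_{2n})+k_0(C_1)+r\big]+\sum_{i=1}^{n-1}\big[k_1(C_{2i})+k_0(C_{2i+1})\big],$$
which is at least a sum of $n$ brackets. This proves (5). ∎

**Proof of Theorem 4.4.** *Upper bound.* Take any coupling $\pi$, and let $w$ be the probability that $\sum_de_d(Y_d)>1$. The integral of $e_d(Y_d)$ over this event is at most $\int_{1-w}^1q_d$. Lemma A.2 therefore gives a marking $Q$ whose *excess* $v=\mathbb E_Q(Z-1)_+$ is at most $V$.

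If $v>\eta$, modify $Q$ for each $d\in T$ in turn. With $v$ denoting the current excess, let
$$\tau=\min\{Q(B_d=1,Z\ge2),\ v-\eta\}.$$
Since $\mathbb E_Q(Z-1)=-r$, we have $Q(Z=0)=v+r\ge v-\eta\ge\tau$. Take mass $\tau$ from $\{B_d=1,Z\ge2\}$ and mass $\tau$ from $\{Z=0\}$. Pair them independently and exchange their coordinates $(Y_d,B_d)$.

This keeps $Q$ in $\mathcal Q_\infty$, lowers the excess by $\tau$, and changes $\mathbb E_Q\psi$ by at most $2\tau$. It adds no mass to any event $\{B_{d'}=1,Z\ge2\}$. If the final excess were above $\eta$, all these events would have been emptied and the excess would be zero, a contradiction. So the final law lies in $\mathcal Q_\eta$, and $\mathbb E_Q\psi$ has changed by at most $2(V-\eta)_+$.

*Lower bound.* Assume $V>\eta$, and choose $w$ with $V=\int_{1-w}^1(\sum_dq_d-1)\,du$. Because $\mu_d$ is atomless, there is a set $W_d$ with $\mu_d(W_d)=w$ and $\nu_d(W_d)=\int_{1-w}^1q_d$. Let $\psi$ be the indicator of $\prod_dW_d\cup\prod_dW_d^c$. The sets $W_d$ have equal mass, so $\theta_I^U=1$.

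For $Q\in\mathcal Q_\eta$, put
$$a=w-Q\Big(Y_T\in\prod_dW_d\Big),\qquad b=1-w-Q\Big(Y_T\in\prod_dW_d^c\Big).$$
The event $O$ that $Y_d\in W_d$ for some $d$ has probability $w+b$. Taking expectations in
$$\sum_{d\in T}B_d\mathbf 1\{Y_d\in W_d\}\le\mathbf 1_O+(Z-1)_+$$
gives $V+w\le w+b+\eta$, so $b\ge V-\eta$.

For each $d$, the event that $Y_d\in W_d$ but $Y_T\notin\prod_{d'}W_{d'}$ has probability $a$. The union bound gives $w+b\le w-a+ma$, so $a\ge b/(m-1)$. Consequently,
$$1-\mathbb E_Q\psi=a+b\ge\frac m{m-1}(V-\eta).\qquad∎$$
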